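# Distributed Forgetting-factor Regret over Finite-rate Undirected Connected Networks: Which Forgetting Curves Are Attainable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed forgetting-factor regret (DFFR) discounts a loss of age $m$ by $\rho^m$ in order to measure tracking at the final iteration. For smooth strongly convex losses, a single agent can bound this regret by the equally discounted drift of the minimizer. We ask whether a network can do the same when its links carry finitely many bits per round. For deterministic algorithms the answer is no, for every $\rho<1$, every graph and every bounded data rate. More precisely, a forgetting curve $w(m)$ is attainable in place of $\rho^m$ if and only if $\sum_m m^{-2}\log(1/w(m))<\infty$, and then one bit per round suffices. When the series diverges, its partial sums give the optimal order of the data rate, which is $\Theta(\log T)$ for DFFR with $\rho$ near one. Randomization removes the obstruction: with one-bit messages and private coins at a single agent, the DFFR bound holds in expectation for all $\rho$ near one.

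## I. Introduction

Online optimization is often used to follow a moving target, and the current decision then matters more than the average one. Forgetting-factor regret [1] reflects this by giving geometrically decreasing weights to past losses. Mo, Li, Zuo and Wang [2] extended it to multi-agent systems as DFFR and analyzed a gradient-free and a projection-free algorithm. Their first bound contains the discounted drift of the minimizer. Both bounds also contain terms that depend on the algorithm's own trajectory. For one agent with smooth strongly convex losses the drift term alone suffices, because gradient descent is a contraction [3].

In a network, the local losses can change greatly while their changes cancel and the global minimizer stays put. Gradient tracking pays for these changes through a local gradient-variation term in its dynamic regret, both with exact [4] and with compressed messages [5]. Eshraghi and Liang [6] removed this term and obtained dynamic regret $O(1+P_T)$, where $P_T$ is the path length of the minimizers. They use on the order of $\log t$ real-valued exchanges in round $t$.

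Finite data rates are well understood for static problems. One bit per exchange gives exponentially fast average consensus [7], and finite-bit quantization preserves linear convergence in distributed optimization [8]. For online problems, Yao, Xie and Li [9] recently obtained a dynamic regret bound with three-level quantizers, but that bound grows with the horizon even when the minimizer is at rest.

These results leave open whether a digital network can forget its past at the geometric rate that DFFR prescribes. We know of no earlier work on this question. Our contributions are as follows.

(1) We prove that a deterministic algorithm with forgetting curve $w$ needs on the order of $\sum_{m\le T}m^{-2}\log(1/w(m))$ bits per round. In contrast with the static results [7], [8], no bounded rate gives geometric forgetting.

(2) We give a deterministic algorithm that matches this order in $T$, and that uses one bit per round whenever the series converges. Its dynamic regret is $O(1+\sum_t\theta_t^p)$ for any prescribed $p<2$, where $\theta_t$ is the drift in round $t$. Under Assumptions 1–4 below, this removes the variation term of [4], [5], the growing communication of [6] and the horizon dependence of [9]. The papers [6], [9] do allow boundary minimizers and more general networks, which we do not treat.

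(3) We give a randomized one-bit algorithm with geometric forgetting. It needs no shared randomness, since its random bits travel over the same links.

Several ingredients are borrowed. The lower bound starts from the rectangle argument of communication complexity [10], and adding residues instead of values goes back to Körner and Marton [11]. The deterministic schedule follows the idea of harmonic broadcasting, whose bandwidth is governed by a similar sum [12]. The randomized algorithm combines zooming quantization [13], a hash test for sums [14], and recycling of random bits [15] by the Margulis–Gabber–Galil maps [16]. Convergence of our series is the Beurling–Domar condition of harmonic analysis [17], although we use no result from that theory.

Section II states the problem and three lemmas. Section III proves the lower bounds, Sections IV and V analyze the two algorithms, and Section VI gives examples.

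*Notation:* $[n]=\{1,\dots,n\}$, $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, and $P_X$ is the projection onto $X$. Floors act coordinatewise, $|x|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$, and $\log$ has base 2. The constants $C,C',C_1,\dots$ depend on neither the time nor the loss sequence.

## II. Problem description and lemmas

Consider $n\ge2$ agents on a graph $G$. In round $t$, agent $i$ chooses $x_i^t\in X$ and then observes its local loss $f_i^t$. It then sends a word of $b_t$ bits to each neighbor, where the sequence $(b_t)$ is prescribed by the algorithm. Let $f_t=\frac1n\sum_if_i^t$ have minimizer $x_*^t$ over $X$. Put $\theta_t=\|x_*^{t+1}-x_*^t\|$ for $t\geq1$. To account for the initial error, put $\theta_0=2M$, with $M$ as in Assumption 2.

A *forgetting curve* is a sequence $w(m)=2^{-\phi(m)}$, $m\ge0$, such that $\phi(0)=0$, $\phi$ is nondecreasing and subadditive, and $K_w=\sum_m\sqrt{w(m)}<\infty$. Define
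$$\ell_t=\frac1n\sum_{i=1}^n\big[f_t(x_i^t)-f_t(x_*^t)\big],\qquad R_T^w=\sum_{t=1}^Tw(T-t)\,\ell_t. \tag{1}$$
For $w(m)=\rho^m$ this is the DFFR $R_T^F$ of [2].

An *instance* is a loss sequence, fixed in advance, that satisfies the assumptions below. An algorithm *attains $w$ with exponent $p>0$* if there is a constant $C$ such that, for all instances and all $T$,
$$\mathbb E\,R_T^w\le C\sum_{t=0}^{T-1}w(T-t)\,\theta_t^{\,p}. \tag{2}$$
Our results are expressed through
$$S_w(T)=\sum_{m=1}^T\frac{\phi(m)}{m^2}. \tag{3}$$

*Remark 1.* For geometric $w$ and $p=1$, the right side of (2) has the form of the drift term in [2, Corollary 1]. Since $\theta_t\le2M$, a larger $p$ gives a stronger guarantee. With exact real messages, the agents can sum their gradients along a spanning tree and run gradient descent. This attains $\rho^m$ with $p=2$ for $\rho$ near one, so the obstructions below come from finite word length.

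**Assumption 1.** Each $f_i^t$ is convex and differentiable. On $X$, its gradient is $L_s$-Lipschitz and has norm at most $L$.

**Assumption 2.** $X$ is convex and compact, and $r\mathbb B\subset X\subset M\mathbb B$ for some $r>0$.

**Assumption 3.** $G$ is fixed, undirected, connected and known to the agents. Its diameter is $D$ and its edge connectivity is $\chi$.

**Assumption 4.** Each $f_t$ is $\mu$-strongly convex and $\nabla f_t(x_*^t)=0$. The constants satisfy $\kappa=L_s/\mu\ge1$ and $L\ge2\mu M$.

With $e=\|x-x_*^t\|$ and $g=\nabla f_t(x)$, the assumptions give
$$\mu e\le\|g\|\le L_se,\qquad \langle g,x-x_*^t\rangle\ge\mu e^2,\qquad \tfrac\mu2e^2\le f_t(x)-f_t(x_*^t)\le\tfrac{L_s}2e^2. \tag{4}$$

*Remark 2.* Assumption 4 is not made in [2], but some curvature is necessary here. Constant losses could hide a jump of $x_*^t$ for arbitrarily long, and (2) would then fail even for one agent. The gradient condition holds whenever the minimizer is interior.

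Fix the constants
$$c=\frac1{32\kappa^3},\qquad q=1-\frac c4,\qquad H=\frac4{c^2},\qquad h_k=Mq^{k-1}\quad(k\ge1). \tag{5}$$
Let $Q$ be the least power of two exceeding $18n\kappa^2H\sqrt d$, and let $\tau=2D+2d\log Q$.

**Lemma 1.** If each agent $i$ holds $z_i\in\mathbb Z^d$, then all agents can learn $\sum_iz_i \bmod Q$ in $\tau$ rounds of one-bit messages.

*Proof.* Use a spanning tree of depth at most $D$. Each node adds its own binary digits to those of its children, least significant first, and forwards each digit of the result as soon as it is known. The root has the sum after $D+d\log Q$ rounds, and broadcasting it takes no longer. ∎

Both algorithms are built from the following operation. A *probe of scale $h$* at a common point $x$, started in round $t$, forms
$$\delta=\frac{\mu h}{8\kappa\sqrt d},\qquad z_i=\big\lfloor\nabla f_i^t(x)/\delta\big\rfloor,\qquad z=\sum_iz_i,\qquad \hat g=\frac{\delta\bar z}n. \tag{6}$$
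Here $\bar z\in[-Q/2,Q/2)^d$ is the residue of $z$ modulo $Q$, which Lemma 1 delivers to all agents. The probe is *exact* if $\bar z=z$. It *fires* if $\|\hat g\|\ge\mu h/2$, and its *proposal* is then
$$x^+=P_X\Big(x-\frac h{8\kappa^2}\frac{\hat g}{\|\hat g\|}\Big). \tag{7}$$
Otherwise its proposal is $x^+=x$.

**Lemma 2.** Let $e=\|x-x_*^t\|$ and $e^+=\|x^+-x_*^t\|$.

(a) Always $e^+\le e+h/8$.

(b) If $e\le Hh$, the probe is exact.

(c) An exact probe satisfies $\|\hat g-\nabla f_t(x)\|\le\mu h/(8\kappa)$. It fires if $e\ge h$, and whenever it fires, $e^+\le e-ch$.

*Proof.* Part (a) follows from (7). For (b), (4) gives $\|z\|_\infty\le n(L_sHh/\delta+1)<Q/2$.

In (c), the rounding error is at most $\delta\sqrt d$, and $e\ge h$ gives $\|\hat g\|\ge7\mu h/8$. Suppose the probe fires, and write $g=\nabla f_t(x)$. By (4),
$$\langle\hat g,x-x_*^t\rangle\ge\frac e\kappa\Big(\|g\|-\frac{\mu h}8\Big)\ge\frac e\kappa\Big(\|\hat g\|-\frac{\mu h}4\Big)\ge\frac{e\|\hat g\|}{2\kappa}.$$
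Also $L_se\ge\|g\|\ge3\mu h/8$, so the step length $\alpha=h/(8\kappa^2)$ is at most $e/(2\kappa)$, and $e\ge ch$. Hence
$$(e^+)^2\le e^2-\alpha e/\kappa+\alpha^2\le e^2-2che\le(e-ch)^2.\qquad∎$$

The next lemma is the core of the lower bound. It shows that restrictions at different time scales multiply.

**Lemma 3.** Let $N=2^J$, $\Omega=\frac\zeta K\{0,\dots,K-1\}^d$ and $A\subset\Omega^N$. Suppose that for each $0\le j<J$, whenever $a,a'\in A$ and $a-a'$ equals a fixed vector $v$ at $2^j$ consecutive indices, we have $\|v\|\le\epsilon_j/2$. Then
$$|A|\le K^d\prod_{j=0}^{J-1}\big(1+K\epsilon_j/\zeta\big)^{dN/2^{j+1}}.$$

*Proof.* For a dyadic interval $I\subset[N]$ with $|I|\ge2$, let $\partial_Ia$ be the first entry of $a$ in the right half of $I$ minus its first entry in the left half. By induction, the vectors $\partial_{I'}a$ with $I'\subseteq I$ determine all differences of entries within $I$. We can therefore specify $a\in A$ by choosing the $\partial_Ia$ in order of increasing length, and $a_1$ last.

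Let $|I|=2^{j+1}$, and suppose that $a,a'\in A$ agree in all earlier choices. Then $a-a'$ is constant on each half of $I$, so $\|\partial_Ia-\partial_Ia'\|\le\epsilon_j$. This leaves at most $(1+K\epsilon_j/\zeta)^d$ choices for $\partial_Ia$. There are $N/2^{j+1}$ such intervals, and at most $K^d$ choices for $a_1$. ∎

## III. DFFR of Arbitrary Finite-rate Algorithms

In this section the agents may use their entire local loss functions and unlimited computation. Write $B_T=\sum_{t\le T}b_t$.

**Theorem 1.** Suppose Assumptions 1–4 hold. If a deterministic algorithm attains $w$ with some exponent $p>0$, then for all $T$,
$$\frac{B_T}T\ge\frac d{64\chi}\,S_w(T)-C'. \tag{8}$$
In particular, for every $\rho\in(0,1)$, attaining $\rho^m$ requires $\Omega(\log T)$ bits per round on average.

*Proof.* Suppose first that the minimizer is constant during $m$ consecutive rounds ending at $T$. The right side of (2) is then at most
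$$C(2M)^p\sum_{u\ge m}w(u)\le C(2M)^pK_w\sqrt{w(m)}.$$
Since $\ell_T\le R_T^w$, (4) gives for every agent
$$\|x_i^T-x_*^T\|\le C_1w(m)^{1/4}. \tag{9}$$

Choose a cut $(\mathcal I,\mathcal I^c)$ with $\chi$ edges, and integers $J,K,\Lambda\ge1$. Let $N$ and $\Omega$ be as in Lemma 3, with $\zeta=r/(n\sqrt d)$. Divide the first $N\Lambda$ rounds into $N$ periods of length $\Lambda$. For $a,a'\in\Omega^N$, define the instance $(a,a')$ during period $u$ by
$$f_i^t(x)=\frac\mu2\|x-\xi_i^t\|^2,\qquad \xi_i^t=\begin{cases}na_u/|\mathcal I|,&i\in\mathcal I,\\-na'_u/|\mathcal I^c|,&i\notin\mathcal I.\end{cases}$$
Keep the last losses forever. Since $\|\xi_i^t\|\le r$, the assumptions hold. The minimizer in period $u$ is $a_u-a'_u$.

At most $2^{2\chi B_{N\Lambda}}$ different transcripts cross the cut in these rounds. Hence there is a set $A\subset\Omega^N$ with
$$|A|\ge K^{dN}2^{-2\chi B_{N\Lambda}}$$
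such that all instances $(a,a)$ with $a\in A$ have the same transcript. By induction on rounds, the instance $(a,a')$ with $a,a'\in A$ has this transcript too. In it, the agents of $\mathcal I$ make the same decisions as in $(a,a)$.

Suppose $a-a'=v$ on $2^j$ consecutive periods. At the end of these periods, an agent of $\mathcal I$ makes one decision that must satisfy (9) for both minimizers, $0$ and $v$. Thus Lemma 3 applies with $\epsilon_j=4C_1w(2^j\Lambda)^{1/4}$.

Compare the two bounds on $|A|$ and divide by $K^{dN}$. The exponents in Lemma 3 sum to $d(N-1)$, so
$$2^{-2\chi B_{N\Lambda}}\le\prod_{j<J}\Big(\frac1K+\frac{\epsilon_j}\zeta\Big)^{dN/2^{j+1}}.$$
Let $K\to\infty$ and take logarithms. With $C_2=\max\{0,\log(4C_1/\zeta)\}$,
$$2\chi B_{N\Lambda}\ge dN\Big[\frac18\sum_{j<J}2^{-j}\phi(2^j\Lambda)-C_2\Big]. \tag{10}$$

Given $T\ge2$, take $\Lambda=1$ and $T/2<N\le T$. For $2^j\le m<2^{j+1}$ we have $\phi(m)\le2\phi(2^j)$, so
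$$S_w(N-1)\le2\sum_{j<J}2^{-j}\phi(2^j).$$
Moreover, $\phi(m)\le m\phi(1)$ gives $S_w(T)\le S_w(N-1)+\phi(1)$. Since $B_T/T\ge B_N/(2N)$, (8) follows. For $w(m)=\rho^m$ we have $S_w(T)\ge\log(1/\rho)\ln T$. ∎

Any given rate is already defeated by a bounded number of changes.

**Corollary 1.** Suppose a deterministic algorithm with $b_t\le b$ satisfies (2) for $w(m)=\rho^m$ on all instances whose local losses change in fewer than $2^J$ rounds. Then
$$b\ge \frac{dJ\log(1/\rho)}{16\chi}.$$

*Proof.* Only such instances were used for (10). Divide (10) by $N\Lambda$ and let $\Lambda\to\infty$. ∎

The exponent in (2) has a separate limit, which is a counterpart of the finite-gain obstruction in quantized control [18].

**Proposition 1.** No algorithm with $b_t\le b$, even a randomized one, attains a forgetting curve with exponent $p\ge2$.

*Proof.* It suffices to treat $p=2$. Take points $v_1,\dots,v_K$ on a ray, with $\|v_k\|=4^{-k}r/n$. Use the quadratic losses above, with all centers zero except that $\xi_1^t=nv_k$ for $t>t_0$. At $T=t_0+m$, (2) and (4) give
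$$\mathbb E\|x_2^T-v_k\|^2\le\frac{2nC}\mu\big(w(m)\|v_k\|^2+4M^2w(T)\big).$$
Choose $m$ large, then $K>2^{nbm+1}$, and then $t_0$ large, so that the right side is at most $\|v_k\|^2/8$ for every $k\le K$. Then $x_2^T\in v_k+\frac12\|v_k\|\mathbb B$ with probability at least $1/2$, and these balls are disjoint.

For fixed coins, $x_2^T$ depends on $k$ only through at most $nbm$ bits sent by agent 1. Summing the probabilities gives $K/2\le2^{nbm}$, a contradiction. ∎

## IV. DFFR of Distributed Online Multiscale Algorithm

The deterministic algorithm probes coarse scales often and fine scales rarely. Time is divided into *slots* of $\tau$ rounds, and slot $s$ begins in round $t_s=(s-1)\tau+1$. A probe of *level* $k$ has scale $h_k$. For $j\ge0$, *block* $j$ consists of the levels $2^j\le k<2^{j+1}$.

---

**Algorithm 1:** Distributed Online Multiscale Algorithm

**Input:** nondecreasing powers of two $1\le\Delta_0\le\Delta_1\le\cdots$. Put $N_j=2^j\Delta_j$.

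**Initialize:** $y_1=0$. For $j=0,1,\dots$, choose a residue $o_j$ modulo $\Delta_j$ that minimizes the number of $j'<j$ with $o_j\equiv o_{j'}\pmod{\Delta_{j'}}$.

**For** $s=1,2,\dots$

1. Every agent plays $y_s$ throughout slot $s$.
2. Block $j$ is served if $s\ge N_j$ and $s\equiv o_j\pmod{\Delta_j}$. Each served block selects its next level, in increasing cyclic order.
3. Probe the selected levels at $y_s$ in parallel, using the gradients of round $t_s$.
4. Let $y_{s+1}$ be the proposal of the least level that fires, or $y_s$ if none fires.

**Output:** $\{x_i^t\}$.

---

Averaged over the residues modulo $\Delta_j$, the number minimized by $o_j$ equals $\sum_{j'<j}1/\Delta_{j'}$. Applying this to the largest block served in slot $s$ shows that, during this slot,
$$b_t\le1+\Big\lfloor\sum_{j:\,N_j\le s}1/\Delta_j\Big\rfloor. \tag{11}$$

**Lemma 4.** Let level $k$ belong to block $j$, and put $A_j=5\tau N_j$. If
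$$\sum_{u=\max\{0,t-A_j\}}^{t-1}\theta_u\le \frac{ch_k}4,$$
then $\|x_i^t-x_*^t\|\le2h_{k+1}$.

*Proof.* Since $\theta_0=2M$, the hypothesis forces $t>A_j$. The slot $s$ containing $t$ therefore satisfies $s>5N_j$.

Extend each block's schedule periodically to all integer slots. Put $s_{k+1}=s$, and for $l=k,\dots,1$ let $s_l$ be the last slot before $s_{l+1}$ in which level $l$ is scheduled. If $l$ lies in block $j'$, then $s_{l+1}-s_l\le N_{j'}$. The gap equals $\Delta_{j'}$ when $l<k$ and $l+1$ is in the same block. Thus
$$s-s_1\le\sum_{j'\le j}2N_{j'}<4N_j.$$
So all these probes actually take place, and $t_{s_1}\ge t-A_j$.

We show by induction that the distance to the current minimizer is at most $2h_l$ at the start of slot $s_l$. This holds for $l=1$, because $2h_1=2M$. Assume it holds for $l$. By Lemma 2(b), all probes of level at most $l$ in slot $s_l$ are exact. If one of them fires, the distance decreases by at least $ch_l$. If none fires, the distance is below $h_l$ and grows by at most $h_l/8$. In both cases it is at most $(2-c)h_l$ after the step.

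Now follow the distance until slot $s_{l+1}$ begins, or until round $t$ if $l=k$. Drift adds at most $ch_l/4$. While the distance is at most $2h_l$, Lemma 2 shows that a step can increase it only if its level $l'$ satisfies $Hh_{l'}<2h_l$. Such a level exceeds $l$, so it is probed at most once in this interval. Together these steps add at most
$$\frac18\cdot\frac{2h_l}{H(1-q)}=\frac{ch_l}4.$$
The distance therefore never exceeds $(2-c/2)h_l=2h_{l+1}$ in the interval. This completes the induction, and $l=k$ gives the lemma. ∎

**Theorem 2.** Suppose Assumptions 1–4 hold. Let $0<p<2$ and $\gamma=\frac{2-p}3\log(1/q)$.

(a) If $\inf_{m\ge1}\phi(m)/m<\gamma/(5\tau)$, then Algorithm 1, with suitable $\Delta_j$, attains $w$ with exponent $p$ and
$$b_t\le\frac{40\tau}\gamma S_w(t)+C'.$$

(b) If $S_w(\infty)<\infty$, it does so with $b_t\le1$.

In both cases the dynamic regret satisfies $\sum_{t\le T}\ell_t\le C\sum_{t=0}^{T-1}\theta_t^p$.

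*Proof.* We first choose the periods for (a). By Fekete's lemma, $\phi(m)/m$ converges to its infimum. So there is $j_0$ with $\phi(5\tau2^j)\le\gamma2^j$ for all $j\ge j_0$. For these $j$, let $\Delta_j$ be the largest power of two with
$$\phi(5\tau2^j\Delta_j)\le\gamma2^j.$$
It is finite because $\phi\to\infty$. For $j<j_0$ put $\Delta_j=1$. Subadditivity makes the sequence nondecreasing.

For $j\ge j_0$, maximality gives $\gamma2^j<\phi(10\tau N_j)\le10\tau\phi(N_j)$. Since $\phi(N_j)\le2\phi(m)$ for $m>N_j/2$,
$$\frac1{\Delta_j}\le\frac{10\tau}\gamma\frac{\phi(N_j)}{N_j}\le\frac{40\tau}\gamma\sum_{N_j/2<m\le N_j}\frac{\phi(m)}{m^2}.$$
The $N_j$ are distinct powers of two, so these ranges are disjoint. The rate in (a) follows from (11).

In (b), convergence forces $\inf\phi(m)/m=0$. The construction above then applies and gives $\sum_j1/\Delta_j<\infty$. Replace each $\Delta_j$ by $\max\{\Delta_j,\Delta_*\}$, where $\Delta_*$ is a power of two. By dominated convergence, the new sum is below one for large $\Delta_*$, and (11) gives $b_t\le1$. Only finitely many periods have changed. In both cases, therefore,
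$$\phi(A_j)\le\gamma2^j+C_3\qquad\text{for all }j. \tag{12}$$

We now bound the regret. If $E=\|x_i^t-x_*^t\|>0$, choose $k$ with $2h_{k+1}<E\le2h_k$, and let $j$ be its block. By Lemma 4, some $u\ge0$ with $0<t-u\le A_j$ has $\theta_u>ch_k/(4A_j)$.

Monotonicity of $w$ gives $A_j\sqrt{w(A_j)}\le K_w$, so $A_j^{-p}\ge w(A_j)/K_w^2$. By (12) and $2^j\le k$,
$$w(A_j)^3\ge2^{-3C_3}q^{(2-p)k}=2^{-3C_3}(qh_k/M)^{2-p}.$$
Consequently
$$w(t-u)^2\theta_u^p\ge(c/4)^pK_w^{-2}\,w(A_j)^3h_k^p\ge E^2/C_4.$$
By (4),
$$\ell_t\le C_5\sum_{u=0}^{t-1}w(t-u)^2\,\theta_u^p. \tag{13}$$
Summing (13) gives the dynamic regret bound. To obtain (2), multiply by $w(T-t)$ before summing, and use $w(T-t)w(t-u)\le w(T-u)$ and $\sum_mw(m)<\infty$. ∎

Combining Theorems 1 and 2 gives the characterization.

**Corollary 2.** For every graph in Assumption 3 and every $0<p<2$, the following are equivalent:

(i) A deterministic algorithm with bounded $b_t$ attains $w$ with exponent $p$.

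(ii) A deterministic one-bit algorithm does so.

(iii) $\sum_{m\ge1}m^{-2}\log(1/w(m))<\infty$.

*Remark 3.* For DFFR, Theorem 2(a) applies when $\rho>q^{(2-p)/(15\tau)}$, and the optimal deterministic rate is then $\Theta(\log T)$. Theorem 1 restricts only the speed of forgetting. By (13), the one-bit algorithm still has $R_T^F\to0$ for every $\rho<1$ whenever $\theta_t\to0$.

## V. DFFR of Distributed Online Fingerprinting Algorithm

A random test can detect an inexact probe whatever the size of the error, so the scales no longer need separate schedules. A fresh test would require a growing number of common random bits. We instead reuse one seed and stir it with 22 fresh bits per slot.

Let $(U_0,V_0)$ be uniform on $(\mathbb R/\mathbb Z)^{2d}$. Let the $\alpha_s,\beta_s$ be uniform on $[2^{11}]$, independent of each other and of the seed. Modulo 1, define
$$V_s=V_{s-1}+2\alpha_sU_{s-1},\qquad U_s=U_{s-1}+2\beta_sV_s. \tag{14}$$
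These maps preserve the uniform measure. Let $\mathcal P$ be the action of one random update on densities. The following is a form of the expansion property in [16].

**Lemma 5.** For $\pi\in L^2$, we have $\|\mathcal P\pi\|_2\le\|\pi\|_2$ and $\|\mathcal P\pi-\int\pi\|_2\le\|\pi\|_2/16$.

*Proof.* On Fourier coefficients, indexed by $(a,b)\in\mathbb Z^d\times\mathbb Z^d$, we have $\mathcal P=\mathcal P_2\mathcal P_1$ with
$$\mathcal P_1F(a,b)=\mathbb E\,F(a+2\alpha b,b),\qquad\mathcal P_2F(a,b)=\mathbb E\,F(a,b+2\beta a).$$
Both are averages of unitary operators and fix the zero coefficient. Restrict them to nonzero indices, and let $\Gamma=\{\|a\|\le\|b\|\}$.

For fixed $a'$ and $b\ne0$, at most two integers $\alpha$ satisfy $\|a'-2\alpha b\|\le\|b\|$. Jensen's inequality therefore gives $\|1_\Gamma\mathcal P_1\|^2\le2/2^{11}$. The same argument gives $\|1_{\Gamma^c}\mathcal P_2^*\|^2\le2/2^{11}$. Hence
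$$\|\mathcal P_2\mathcal P_1\|\le\|1_\Gamma\mathcal P_1\|+\|\mathcal P_21_{\Gamma^c}\|\le1/16.\qquad∎$$

---

**Algorithm 2:** Distributed Online Fingerprinting Algorithm

**Input:** an integer $K$ and a slot length $\tau'$. Slot $s$ begins in round $t_s=(s-1)\tau'+1$.

**Initialize:** $y_1=0$ and $k_1=1$.

**For** $s=1,2,\dots$

1. Every agent plays $y_s$ throughout slot $s$.
2. Agent 1 draws and broadcasts $\alpha_s$, $\beta_s$ and the next $K$ binary digits of each coordinate of $(U_0,V_0)$. Each agent applies the first $s$ updates (14) to the truncated seed and obtains $\tilde U_s$.
3. Probe level $k_s$ at $y_s$, using the gradients of round $t_s$. As in Lemma 1, also compute $\psi=\sum_i\lfloor Q\langle\tilde U_s,z_i\rangle\rfloor\bmod Q$.
4. Raise an *alarm* if
$$\|\hat g\|>3L_sh_{k_s}\quad\text{or}\quad\big|\psi/Q-\langle\tilde U_s,\bar z\rangle\big|_{\mathbb T}>n/Q. \tag{15}$$
5. After an alarm, put $(y_{s+1},k_{s+1})=(y_s,1)$. Otherwise let $y_{s+1}$ be the proposal and put $k_{s+1}=k_s+1$.

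**Output:** $\{x_i^t\}$.

---

Since $k_s\le s$ and the local gradients are bounded, $\|z-\bar z\|_1\le C_62^s$. One update (14) multiplies truncation errors by at most $2^{25}$, so each coordinate of $\tilde U_s$ is accurate to $2^{(25-K)s}$. Fix $K\ge26$ with $C_62^{26-K}\le n/Q$. Then in every slot
$$\big|\langle\tilde U_s-U_s,z-\bar z\rangle\big|_{\mathbb T}\le n/Q. \tag{16}$$
All communication of a slot thus fits into a fixed number $\tau'$ of one-bit rounds.

**Theorem 3.** Suppose Assumptions 1–4 hold. Let $1\le p<2$, and put
$$\lambda=\max\{q^{(2-p)/p},\,1-c/(4\kappa)\},\qquad\lambda_*=\lambda^{1/\tau'}.$$
For any $1>\rho>\lambda_*$, Algorithm 2 uses one-bit messages and satisfies
$$\mathbb E\,R_T^F\le C\sum_{t=0}^{T-1}\rho^{T-t}\theta_t^{\,p}.$$

*Proof.* Fix an instance. The alarm history $\eta$ of the first $s-1$ slots determines $y_s$, $k_s$ and the probe in slot $s$. It also reveals information about the seed, which we account for by weighting the histories.

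Let $\pi_\eta$ be the unnormalized density of $(U_{s-1},V_{s-1})$ on the event $\eta$. Give $\eta$ the weight $\omega(\eta)=\|\pi_\eta\|_2\ge\Pr(\eta)$. Since $(\alpha_s,\beta_s)$ is independent of the history and the seed, the densities of the two continuations of $\eta$ sum to $\mathcal P\pi_\eta$. By Lemma 5, each continuation has weight at most $\omega(\eta)$, and also at most $\Pr(\eta)+\omega(\eta)/16$. The total weights therefore satisfy $W_1=1$ and $W_{s+1}\le2+W_s/8$, so $W_s\le3$.

If the probe is exact, the second condition in (15) fails, and only one continuation is possible. If it is inexact, then by (16) the absence of an alarm requires
$$|\langle U_s,z-\bar z\rangle|_{\mathbb T}\le3n/Q.$$
As $z-\bar z$ is a nonzero integer vector, this set of seeds has measure $6n/Q\le2^{-8}$. By Lemma 5, the continuation without an alarm then has weight at most $\Pr(\eta)/16+\omega(\eta)/16\le\omega(\eta)/8$.

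Write $e=e_s=\|y_s-x_*^{t_s}\|$, $h=h_{k_s}$ and $\vartheta_s=\sum_{t_s\le t<t_{s+1}}\theta_t$, with $\vartheta_0=\theta_0$. Call the state *locked* if $e\le2h$. Define
$$\Phi=\begin{cases}e\,(h/M)^{(2-p)/p}&\text{if the state is locked},\\2e&\text{otherwise.}\end{cases}$$
In every state, $\Phi\le2e$ and $e^2\le(2M)^{2-p}\Phi^p$. After an alarm the state is locked and $\Phi=e$. We bound the next value $\Phi'$ in three cases.

*The state is locked.* The probe is exact and $\|\hat g\|\le3L_sh$, so there is no alarm. Lemma 2 gives $e^+\le\min\{e,(2-c)h\}$. If $\vartheta_s\le ch/2$, the next state is locked and $\Phi'\le\lambda\Phi+\vartheta_s$. Otherwise $\Phi'\le2(2h+\vartheta_s)\le10\vartheta_s/c$.

*The state is unlocked and the probe is exact.* An alarm gives $\Phi'\le\Phi/2+\vartheta_s$. Without an alarm, $\mu e\le3L_sh+\mu h/8$, so $e\le4\kappa h$. The probe fires, and $\Phi'\le2(e-ch+\vartheta_s)\le\lambda\Phi+2\vartheta_s$.

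*The probe is inexact.* The state is unlocked. An alarm gives $\Phi'\le\Phi/2+\vartheta_s$. Otherwise Lemma 2(a) gives $\Phi'\le\frac{17}{16}\Phi+2\vartheta_s$.

Thus each continuation $\eta'$ satisfies $\Phi'\le Z(\eta')\Phi+10\vartheta_s/c$. Here $Z=\lambda$ for an exact probe, while $Z=1/2$ or $17/16$ for an inexact one. Since $\frac12+\frac18(\frac{17}{16})^2<\lambda^2$, the weight bounds give in all cases
$$\sum_{\eta'}\omega(\eta')Z(\eta')^p\le\lambda^p\omega(\eta).$$

Put $\Psi_s=\big(\sum_\eta\omega(\eta)\Phi(\eta)^p\big)^{1/p}$. Minkowski's inequality and $W_{s+1}\le3$ yield
$$\Psi_{s+1}\le\lambda\Psi_s+30\vartheta_s/c,\qquad\Psi_1\le\vartheta_0.$$
Iterating and applying Jensen's inequality, we obtain
$$\mathbb E\,e_s^2\le(2M)^{2-p}\Psi_s^p\le C_7\sum_{v=0}^{s-1}\lambda^{s-v}\vartheta_v^p.$$

In a round $t$ of slot $s$, the distance to the minimizer is at most $e_s+\sum_{t_s\le u<t}\theta_u$. Each slot has $\tau'$ rounds and $\theta_u\le2M$, so (4) gives
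$$\mathbb E\,\ell_t\le C_8\sum_{u=0}^{t-1}\lambda_*^{\,t-u}\theta_u^p. \tag{17}$$
Finally,
$$\sum_{t=u+1}^T\rho^{T-t}\lambda_*^{t-u}\le\frac{\lambda_*}{\rho-\lambda_*}\,\rho^{T-u},$$
which proves the theorem. ∎

*Remark 4.* Algorithm 2 uses neither $p$ nor $\rho$. The condition $\rho>\lambda_*$ plays the role of the mixing condition in [2]. By Proposition 1, the range $p<2$ cannot be enlarged.

## VI. Examples

The hard instances of Theorem 1 are the target-tracking costs of [2, Section V] with zero prices. The obstruction is therefore present in that model, already for two agents on a line.

The table lists the consequences of Theorems 1–3 for any fixed $0<p<2$. An entry $1$ means that one bit per round suffices. The other entries give the optimal average rate over the first $T$ rounds.

| Forgetting curve $w(m)$ | Deterministic | Randomized |
|---|---|---|
| $(1+m)^{-a}$, $a>2$ | $1$ | $1$ |
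| $2^{-m^a}$, $0<a<1$ | $1$ | $1$ |
| $2^{-m/\ln^a(m+\exp a)}$, $a>1$ | $1$ | $1$ |
| the same, $a=1$ | $\Theta(\log\log T)$ | $1$ |
| the same, $0<a<1$ | $\Theta(\log^{1-a}T)$ | $1$ |
| $\rho^m$ (DFFR), $\rho$ near one | $\Theta(\log T)$ | $1$ |

For the first five rows, the randomized entries follow from (17) and $\lambda_*^m\le Cw(m)^2$, by the summation that follows (13).

## VII. Conclusions

We have determined which forgetting curves a deterministic network with bounded data rate can attain. They are exactly those with $\sum_mm^{-2}\log(1/w(m))<\infty$, whatever the graph and the rate. The geometric weights of DFFR fail this condition. For $\rho$ near one they cost $\Theta(\log T)$ bits per round deterministically, while one bit suffices with randomization.

The constants have not been optimized, and the rate bounds are shown to be sharp only in their dependence on $T$. The best threshold for $\rho$ remains open, as do upper bounds for boundary minimizers with nonzero gradient.

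## References

[1] Y. Liu, W. Zhao and G. Yin, "Forgetting-factor regrets for online convex optimization," *IEEE Trans. Autom. Control*, 2024.

[2] L. Mo, J. Li, M. Zuo and L. Wang, "Distributed forgetting-factor regret-based online optimization over undirected connected networks," arXiv:2503.21498.

[3] A. Mokhtari, S. Shahrampour, A. Jadbabaie and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," *Proc. IEEE CDC*, 2016.

[4] Y. Zhang, R. J. Ravier, V. Tarokh and M. M. Zavlanos, "Distributed online convex optimization with improved dynamic regret," arXiv:1911.05127.

[5] L. Zhu, X. Shi, X. Xu and J. Cao, "Distributed online randomized gradient-free optimization with compressed communication," arXiv:2504.21693.

[6] N. Eshraghi and B. Liang, "Improving dynamic regret in distributed online mirror descent using primal and dual information," arXiv:2112.03504.

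[7] T. Li, M. Fu, L. Xie and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, 2011.

[8] N. Michelusi, G. Scutari and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," *IEEE Trans. Inf. Theory*, 2022.

[9] S. Yao, S. Xie and T. Li, "Online distributed optimization with limited communication data rate, Part I: Two-parameter asymptotic zero-error encoding and decoding," arXiv:2612.40233.

[10] A. C. Yao, "Some complexity questions related to distributive computing," *Proc. STOC*, 1979.

[11] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[12] L. Engebretsen and M. Sudan, "Harmonic broadcasting is bandwidth-optimal assuming constant bit rate," *Networks*, 2006.

[13] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, 2000.

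[14] E. Viola, "The communication complexity of addition," *Combinatorica*, 2015.

[15] R. Impagliazzo and D. Zuckerman, "How to recycle random bits," *Proc. FOCS*, 1989.

[16] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. Syst. Sci.*, 1981.

[17] Y. Domar, "Harmonic analysis based on certain commutative Banach algebras," *Acta Math.*, 1956.

[18] N. C. Martins, "Finite gain $l_p$ stabilization requires analog control," *Syst. Control Lett.*, 2006.
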